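# A PRODUCT LAW FOR THE DETERMINISTIC ORACLE COMPLEXITY OF THE GENERALIZED SPLIT EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu and An solve the generalized split equilibrium problem using two resolvents, with arbitrary parameters $r,s>0$, and a bound $M$ for the norm of the linking operator $A$. We determine the worst-case cost of deterministic methods that use these tools in $\ell_2$, under the Blum–Oettli conditions. Suppose that some solution has norm at most $D$, and that we require residuals $\varepsilon_1,\varepsilon_2$ in the two problems and a coupling error $\delta\le MD/8$. Then the optimal numbers of products with $A,A^*$ and of calls to the two resolvents are of order
$$\frac{MD}{\delta},\qquad \frac{MD}{\delta}\Big(1+\frac{D}{r\varepsilon_1}\Big),\qquad \frac{MD}{\delta}\Big(1+\frac{MD}{s\varepsilon_2}\Big),$$
and one algorithm attains all three. If the parameters may be chosen adaptively, with the number of calls bounded independently of the problem, their least possible sums are asymptotic to $MD^2/(4\delta\varepsilon_1)$ and $M^2D^2/(4\delta\varepsilon_2)$ as $MD/\delta\to\infty$.

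*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K15, 68Q25.

*Keywords:* Split equilibrium problem, resolvent, lower bound, oracle complexity.

## 1. Introduction

For $i=1,2$, let $C_i$ be a nonempty bounded closed convex subset of a real Hilbert space $H_i$, let $F_i:C_i\times C_i\to\mathbb R$ be a bifunction, and let $A_i:C_i\to H_i$ be continuous and monotone. Put
$$EP_i=\{x\in C_i: F_i(x,z)+\langle A_ix,z-x\rangle\ge0,\ \forall z\in C_i\}.$$
Given a bounded linear operator $A:H_1\to H_2$, the *generalized split equilibrium problem* asks for a point of
$$\Omega=\{p\in EP_1: Ap\in EP_2\}. \tag{1.1}$$

In 2012, He [6] studied the case $A_1=A_2=0$, which also appears in Moudafi [12]. In 2013, Kazmi and Rizvi [7] treated it by an iteration with varying resolvent parameters.

In 2017, Wang, Liu and An [15] proposed their Algorithm A for (1.1). In the resolvent form used in their proofs, it reads
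$$\begin{cases} w_n=T_r^{F_1}\big(x_n-\gamma A^*(I-T_s^{F_2})Ax_n\big),\\ x_{n+1}=\beta_n(1-\gamma_n)x_n+(1-\beta_n)w_n,\end{cases} \tag{1.2}$$
where $\beta_n,\gamma_n\in(0,1)$, $0<\gamma<2/M^2$ and $M\ge\|A\|$. Their strong convergence theorem gives no rate, and it does not distinguish between choices of $r$, $s$ and $M$. We ask how these three numbers limit every possible replacement for (1.2), and what is gained by letting $r$ and $s$ vary.

The separate parts of (1.1) are well understood. Suppose that a solution has norm at most $D$. For one maximal monotone operator, residual $\varepsilon$ is reached with about $D/(r\varepsilon)$ resolvents of parameter $r$ (Kim [8], Lieder [11]), and this is optimal (Park and Ryu [14]). For a linear equation, error $\delta$ costs of order $MD/\delta$ products with $A$ and $A^*$ (Nemirovsky [13]). Related lower bounds are known for sums of convex functions with proximal oracles [16] and, recently, for finite-sum monotone inclusions [17]. These concern a sum, whereas (1.1) requires each of two problems to be solved.

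In this paper, we show that for deterministic methods in $\ell_2$ the two costs *multiply*. Put $\kappa=MD/\delta\ge8$. Theorem 3.4 shows that, for any method with a bounded number of calls, the parameters used in the first resolvent must add up in the worst case to at least
$$\Big(\frac\kappa4-\frac1\kappa\Big)\frac D{\varepsilon_1},$$
and similarly for the second. The constant $1/4$ is asymptotically attained for both resolvents at once. For prescribed $r$ and $s$, Theorem 3.5 determines all three numbers of calls up to absolute constants. In particular, $O(\kappa)$ products with $A$ and $A^*$ suffice however small $r$ and $s$ are, with no loss in the order of the other two costs. By contrast, (1.2) needs at least $\kappa^2/16$ iterations in the worst case, however large $r$ and $s$ are.

The main lower bound uses a difference operator on a cycle, whose mesh is built during the run from the parameters that the method selects. The upper bounds combine known tools, which are credited where they are used.

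## 2. Preliminaries

We assume that each $F=F_i$ satisfies the usual conditions on $C=C_i$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $x\in C_i$, define
$$B_ix=\{a\in H_i: F_i(x,z)+\langle A_ix,z-x\rangle\ge\langle a,z-x\rangle,\ \forall z\in C_i\},$$
and put $B_ix=\emptyset$ otherwise. Then $B_i$ is monotone and $EP_i=B_i^{-1}0$. If $F_i=0$, then $B_i=A_i+\mathcal N_{C_i}$, where $\mathcal N_C$ denotes the normal cone of $C$. The metric projection onto $C$ is denoted by $P_C$.

The bifunction $F_i(x,z)+\langle A_ix,z-x\rangle$ also satisfies (A1)–(A4), so the following applies.

**Lemma 2.1.** ([1, 3]) *For every $r>0$, the resolvent $T_r^{F_i}=(I+rB_i)^{-1}$ is defined on all of $H_i$, single-valued and firmly nonexpansive. In particular, $B_i$ is maximal monotone.*

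The semicontinuity conditions are omitted in [15]. We keep them because the resolvent may otherwise be empty. For example, $T_1^F(1/2)$ is empty for $F(x,y)=\operatorname{sign}(x)(y-x)$ on $[-1,1]$.

**Definition 2.2.** Let $\mathcal P(M,D)$ be the class of problems (1.1) with $\|A\|\le M$ for which $\Omega$ contains a point of norm at most $D$.

(1) A pair $(x,y)\in C_1\times C_2$ is a *$(\delta,\varepsilon_1,\varepsilon_2)$-solution* if
$$\|Ax-y\|\le\delta,\qquad \operatorname{dist}(0,B_1x)\le\varepsilon_1,\qquad \operatorname{dist}(0,B_2y)\le\varepsilon_2 .$$

(2) A *method* is a deterministic procedure that knows $M$, $D$ and the tolerances, and learns about the problem only through calls returning $Av$, $A^*v$, $T_r^{F_1}v$ or $T_s^{F_2}v$. The type, point and parameter of each call, and the output, may depend arbitrarily on the earlier answers. The total number of calls must have a finite bound independent of the problem. The method is *successful* if it outputs a $(\delta,\varepsilon_1,\varepsilon_2)$-solution for every problem in $\mathcal P(M,D)$.

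(3) We write $N_0$ for the number of calls to $A$ or $A^*$, and $N_1,N_2$ for the numbers of calls to the two resolvents. We write $R$ and $S$ for the sums of the parameters in the calls to the first and second resolvent. Each of these five costs is a supremum over $\mathcal P(M,D)$.

**Remark 2.3.** Put $\kappa=MD/\delta$. Replace $A$, $B_1$, $B_2$ by
$$A/M,\qquad \varepsilon_1^{-1}B_1(D\,\cdot),\qquad \varepsilon_2^{-1}B_2(MD\,\cdot),$$
rescaling $C_i,F_i,A_i$ accordingly. This gives *normalized units*, in which
$$M=D=\varepsilon_1=\varepsilon_2=1,\qquad \delta=1/\kappa .$$
The parameters $r$ and $s$ become $r\varepsilon_1/D$ and $s\varepsilon_2/(MD)$.

Part (1) of the next lemma is the known estimate behind Halpern acceleration [4, 8, 11, 14]. We include its proof.

**Lemma 2.4.** *Let $B$ be maximal monotone on a Hilbert space, let $h>0$, and put $J=(I+hB)^{-1}$. Starting from $u_0$, define*
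$$z_j=Ju_{j-1},\qquad a_j=\frac{u_{j-1}-z_j}{h}\in Bz_j,\qquad u_j=\frac{u_0+j(2z_j-u_{j-1})}{j+1}. \tag{2.1}$$
*Then, for every $m\ge1$:*

(1) $mh\|a_m\|^2\le\langle a_m,u_0-z_m\rangle$;

(2) $\|z_m-z^*\|\le\|u_0-z^*\|+2mh\|a^*\|$ *whenever $a^*\in Bz^*$.*

*Proof.* (1) Translate so that $u_0=0$, and put $g_j=ha_j$. Then $(j+1)(z_{j+1}+g_{j+1})=j(z_j-g_j)$. With $v=(j+1)g_{j+1}+jg_j$, this gives
$$j(z_{j+1}-z_j)=-z_{j+1}-v,\qquad (j+1)(z_{j+1}-z_j)=-z_j-v.$$
Hence $\Phi_j=j^2\|g_j\|^2+j\langle g_j,z_j\rangle$ satisfies
$$\Phi_j-\Phi_{j+1}=j(j+1)\langle g_{j+1}-g_j,z_{j+1}-z_j\rangle\ge0.$$
Since $\Phi_1=0$, we get $\Phi_m\le0$.

(2) Put $u^*=z^*+ha^*$, so that $Ju^*=z^*$. The nonexpansive map $2J-I$ moves $u^*$ by $2h\|a^*\|$. By induction, $\|u_j-u^*\|\le\|u_0-u^*\|+2jh\|a^*\|$. Now use $\|z_m-z^*\|\le\|u_{m-1}-u^*\|$. □

**Lemma 2.5.** *Let $B$ be maximal monotone, let $h,\lambda>0$, and put $d=\|v-(I+\lambda B)^{-1}v\|$. With $\lceil\max\{\lambda/h,h/\lambda\}\rceil$ evaluations of $(I+hB)^{-1}$, one can compute $z$ and $a\in Bz$ such that*
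$$\|z-v\|\le6d,\qquad \lambda\|a\|\le6d.$$

*Proof.* Put $z^*=(I+\lambda B)^{-1}v$ and $a^*=(v-z^*)/\lambda$. If $\lambda\ge h$, run (2.1) from $u_0=v$ for $m=\lceil\lambda/h\rceil$ steps, so that $\lambda\le mh\le2\lambda$. Lemma 2.4(2) gives $\|z_m-z^*\|\le5d$. Lemma 2.4(1) then gives $\lambda\|a_m\|\le\|v-z_m\|\le6d$.

If $\lambda<h$, apply the first case to the operator $B'a=B^{-1}a-v$, the point $0$, and the parameters $1/h$ and $1/\lambda$. We have $(I+\lambda^{-1}B')^{-1}0=a^*$, of norm $d/\lambda$, and
$$(I+h^{-1}B')^{-1}u=u+h^{-1}\big(v-(I+hB)^{-1}(v+hu)\big).$$
We obtain $z-v\in B'a$ with $\|a\|\le6d/\lambda$ and $\lambda^{-1}\|z-v\|\le6d/\lambda$. □

## 3. Main Results

The two algorithms below work in arbitrary Hilbert spaces and are written in normalized units. In their analysis, $p\in\Omega$ and $\|p\|\le1$.

The first algorithm chooses its own resolvent parameters. It applies (2.1) to the Chambolle–Pock step [2], viewed as a resolvent as in [5, 8], after relaxing the coupling by a slack variable $\xi$.

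**Algorithm B.**

**Step 1.** Choose $\theta\in(0,1)$ and set
$$n=\Big\lceil\frac{2\kappa}\theta\Big\rceil,\quad \rho=\frac{\kappa}{4(1-\theta)}+\frac1{2\sqrt\theta}+1,\quad r=\frac\rho n,\quad \tau=\theta r,\quad s=(1+2\theta)r.$$
Let $Q\subset H_2$ be the closed ball with center $0$ and radius $(1-\theta)\delta$.

**Step 2.** For $u=(x,\xi,b)\in H_1\times H_2\times H_2$, define $Ju=(\tilde x,\tilde\xi,\tilde b)$ by
$$\begin{cases}\tilde x=T_r^{F_1}(x-rA^*b),\qquad \tilde\xi=P_Q(\xi+\tau b),\\ v=sb+A(2\tilde x-x)-(2\tilde\xi-\xi),\\ \tilde y=T_s^{F_2}v,\qquad \tilde b=(v-\tilde y)/s.\end{cases}$$

**Step 3.** Run (2.1) with this $J$, $h=1$ and $u_0=0$. Output the pair $(\tilde x,\tilde y)$ from the $n$th evaluation of $J$.

**Lemma 3.1.** *Algorithm B is successful. In normalized units, its costs are $N_0=2n$, $N_1=N_2=n$, $R=\rho$ and $S=(1+2\theta)\rho$.*

*Proof.* The costs are immediate. Define
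$$\begin{aligned}\mathcal Tu&=(B_1x+A^*b,\ \mathcal N_Q\xi-b,\ B_2^{-1}b-Ax+\xi),\\ Wu&=(x/r-A^*b,\ \xi/\tau+b,\ sb-Ax+\xi).\end{aligned}$$
The operator $\mathcal T$ is monotone. The operator $W$ is self-adjoint, and
$$\|u\|_W^2:=\langle Wu,u\rangle\ge\frac1r\|x-rA^*b\|^2+\frac1\tau\|\xi+\tau b\|^2+\theta r\|b\|^2,$$
so it defines an equivalent inner product. Step 2 solves $Wu\in(W+\mathcal T)Ju$. Thus $J$ is the resolvent of $W^{-1}\mathcal T$, which is maximal monotone in that inner product.

Write $z_n=(x,\xi,b)$, let $(x,y)$ be the output, and put $g=Wa_n\in\mathcal Tz_n$. Then
$$g=(g_1,g_2,g_3)=(a+A^*b,\ \nu-b,\ y-Ax+\xi),$$
where $a\in B_1x$, $\nu\in\mathcal N_Q\xi$ and $b\in B_2y$. Since $0\in B_1p$ and $0\in B_2Ap$,
$$\langle g,z_n-(p,0,0)\rangle=\langle a,x-p\rangle+\langle\nu,\xi\rangle+\langle b,y-Ap\rangle\ge(1-\theta)\delta\|\nu\|.$$
Lemma 2.4(1) gives $n\|a_n\|_W^2\le-\langle g,z_n\rangle$. Therefore
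$$(1-\theta)\delta\|\nu\|+n\|a_n\|_W^2\le\|g_1\|. \tag{3.1}$$

We have $\|a_n\|_W^2=\sup_u(2\langle g,u\rangle-\|u\|_W^2)$. Restricting $u$ first to the first two coordinates, and then to the third, gives
$$\|a_n\|_W^2\ge r\|g_1\|^2+\tau\|g_2\|^2,\qquad \|a_n\|_W^2\ge\|g_3\|^2/s.$$
Insert these bounds in (3.1) and use $\|g_1\|-\rho\|g_1\|^2\le1/(4\rho)$. We get
$$\|g_1\|\le\frac1\rho,\qquad \|g_2\|\le\frac1{2\sqrt\theta\,\rho},\qquad \|\nu\|\le\frac{\kappa}{4(1-\theta)\rho},\qquad \|g_3\|^2\le\frac{s}{n\rho}\le\frac3{n^2}.$$
Hence $\|a\|$ and $\|b\|$ are at most $\|\nu\|+\|g_2\|+\|g_1\|\le1$. Also $\|Ax-y\|\le\|\xi\|+\|g_3\|\le\delta$. □

The second algorithm uses only the two fixed resolvents of (1.2). It takes many resolvent steps between consecutive products with $A$, following the sliding idea from convex optimization [10]. The multiplier is updated by Korpelevich's extragradient rule [9].

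Let $r,s>0$ and positive integers $n,m_1,m_2$ be given. Apply the scaling of Remark 2.3 with $D/(m_1r)$ and $MD/(m_2s)$ in place of $\varepsilon_1$ and $\varepsilon_2$. Then $r=1/m_1$ and $s=1/m_2$. Put $K(x,y)=Ax-y$, so that $\|K\|\le\sqrt2$.

**Algorithm C.**

**Step 1.** For $z=(x^0,y^0)\in H_1\times H_2$ and $w\in H_2$, define
$$x^j=T_r^{F_1}(x^{j-1}-rA^*w)\quad(1\le j\le m_1),\qquad y^j=T_s^{F_2}(y^{j-1}+sw)\quad(1\le j\le m_2),$$
$$E(z,w)=(x^{m_1},y^{m_2}),\qquad \bar E(z,w)=\Big(\frac1{m_1}\sum_{j=1}^{m_1}x^j,\ \frac1{m_2}\sum_{j=1}^{m_2}y^j\Big).$$

**Step 2.** Set $z_0=0$ and $w_0=0$. For $k=0,\dots,n-1$, compute
$$\begin{cases}\hat w_k=w_k+\frac12K\bar E(z_k,w_k),\\ \bar z_k=\bar E(z_k,\hat w_k),\qquad z_{k+1}=E(z_k,\hat w_k),\\ w_{k+1}=w_k+\frac12K\bar z_k.\end{cases}$$

**Step 3.** Put $\bar z=(\bar x,\bar y)=\frac1n\sum_{k<n}\bar z_k$. Apply Lemma 2.5 with $\lambda=1/n$ to $B_1$ at $\bar x$ with $h=r$, and to $B_2$ at $\bar y$ with $h=s$. Output the two resulting points $(x,y)$.

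**Lemma 3.2.** *Algorithm C has $N_0\le4n$ and $N_i\le3nm_i$ for $i=1,2$. In the original units, its output satisfies*
$$\|Ax-y\|\le\frac{62MD}{n},\qquad \operatorname{dist}(0,B_1x)\le\frac{42D}{m_1r},\qquad \operatorname{dist}(0,B_2y)\le\frac{42MD}{m_2s}.$$

*Proof.* Step 2 uses $4n$ products and $2nm_i$ calls to the $i$th resolvent. Step 3 uses at most $nm_i$ further calls to it.

Put $B=B_1\times B_2$ and $z^*=(p,Ap)$. Then $Kz^*=0$, $\|z^*\|\le\sqrt2$ and $\bar E(z^*,0)=z^*$. Since the resolvents are nonexpansive,
$$\|\bar E(z,w)-\bar E(z',w')\|\le\|z-z'\|+\sqrt2\|w-w'\|. \tag{3.2}$$
It follows that $\|w_{k+1}-\hat w_k\|\le\|\hat w_k-w_k\|$, and hence
$$\langle\hat w_k,K\bar z_k\rangle=2\langle\hat w_k,w_{k+1}-w_k\rangle\ge\|w_{k+1}\|^2-\|w_k\|^2. \tag{3.3}$$

Let $\zeta=(\zeta_1,\zeta_2)$ and $c=(c_1,c_2)\in B\zeta$. In Step 1, monotonicity of $B_1$ gives
$$r\langle c_1+A^*w,x^j-\zeta_1\rangle\le\langle x^{j-1}-x^j,x^j-\zeta_1\rangle\le\tfrac12\|x^{j-1}-\zeta_1\|^2-\tfrac12\|x^j-\zeta_1\|^2.$$
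Take $w=\hat w_k$ and sum over $j$. Adding the corresponding inequalities for $y^j$ and using (3.3), we obtain
$$\langle c,\bar z_k-\zeta\rangle-\langle\hat w_k,K\zeta\rangle\le V_k(\zeta)-V_{k+1}(\zeta), \tag{3.4}$$
where $V_k(\zeta)=\frac12\|z_k-\zeta\|^2+\|w_k\|^2$.

The choice $\zeta=z^*$, $c=0$ shows that $V_k(z^*)\le1$. Thus $\|w_k\|\le1$ and $\|z_k-z^*\|+\sqrt2\|w_k\|\le2$. By (3.2),
$$\|\hat w_k-w_k\|\le\sqrt2,\qquad \|\hat w_k\|\le\tfrac52,\qquad \|\bar z_k-z^*\|\le4 .$$
Moreover, $\|K\bar z\|=2\|w_n\|/n\le2/n$.

Now take $\zeta=(I+n^{-1}B)^{-1}\bar z$ and $c=n(\bar z-\zeta)$, and put $d=\|\bar z-\zeta\|$. Since $\|\zeta-z^*\|\le\|\bar z-z^*\|\le4$, we have $\|\zeta\|^2\le30$. Averaging (3.4) over $k$ gives
$$nd^2\le\frac52\|K\zeta\|+\frac{15}n\le\frac{20}n+4d.$$
Hence $d\le7/n$. By Lemma 2.5, both residuals of the output are at most $42$, and $\|(x,y)-\bar z\|\le42/n$. Therefore $\|Ax-y\|\le(2+42\sqrt2)/n\le62/n$. Undoing the scaling completes the proof. □

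We next construct the hard operator. Let $L\ge2$ be even, let $e_0,\dots,e_L\in\ell_2$ be orthonormal, and let $t_0,\dots,t_L>0$. For $c=(c_0,\dots,c_L)\in\mathbb R^{L+1}$, with $c_{L+1}=c_0$, put
$$X(c)=\sum_{j=0}^L\sqrt{t_j}\,(c_{j+1}+c_j)e_j,\qquad Y(c)=\sum_{j=0}^L\frac{c_{j+1}-c_j}{\sqrt{t_j}}\,e_j .$$
Since $L+1$ is odd, $X$ is a bijection onto $\operatorname{span}\{e_j\}$. Define a linear operator $G$ by $GX(c)=Y(c)$ on this span and $G=0$ on its orthogonal complement.

For equal $t_j$, this operator is a multiple of the Cayley transform of a cyclic shift, a relative of the signed shift used in [14]. Unequal $t_j$ will let us follow the parameters chosen by a method.

**Lemma 3.3.** *The operator $G$ has the following properties.*

(1) *$\langle Gz,z\rangle=0$ for all $z$, and $Gq=0$ for $q=\sum_j\sqrt{t_j}\,e_j$.*

(2) *If $z\perp e_L$, then $|\langle z,e_0\rangle|\le\sqrt{t_0(t_0+t_L)}\,\|Gz\|$.*

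(3) *Let $1\le k\le L$ and $v\perp e_k,\dots,e_L$. Then $(I+t_kG)^{-1}v$ is determined by $v$ and $(e_j,t_j)_{j\le k}$, independently of $L$ and the remaining data. It is continuous in $t_k$ and has norm at most $\|v\|$.*

*Proof.* (1) We have $\langle X(c),Y(c)\rangle=\sum_j(c_{j+1}^2-c_j^2)=0$, and $Y(c)=0$ for constant $c$.

(2) Let $X(c)$ be the component of $z$ in the span, and put $a=Gz$. Then
$$\langle z-t_0a,e_0\rangle=2\sqrt{t_0}\,c_0,\qquad \langle z+t_La,e_L\rangle=2\sqrt{t_L}\,c_0.$$
Thus $\langle z,e_0\rangle=t_0\langle a,e_0\rangle+\sqrt{t_0t_L}\langle a,e_L\rangle$. Apply the Cauchy–Schwarz inequality.

(3) By (1), $I+t_kG$ is invertible and its inverse is nonexpansive. The inverse sends $v$ to $v-\sum_{j<k}\langle v,e_j\rangle e_j+X(c)$, provided that
$$(t_j+t_k)c_{j+1}+(t_j-t_k)c_j=\sqrt{t_j}\,\langle v,e_j\rangle,\qquad 0\le j\le L. \tag{3.5}$$
Set $c_0=0$, determine $c_1,\dots,c_k$ from the equations with $j<k$, and set $c_{k+1}=\dots=c_{L+1}=0$. The equation with $j=k$ holds because the coefficient of $c_k$ vanishes. The later equations and the condition $c_{L+1}=c_0$ also hold. This formula proves the assertions. □

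We can now state the main results. From here on, $H_1=H_2=\ell_2$.

**Theorem 3.4.** *Let $\kappa=MD/\delta>2$. Every successful method, however it chooses its resolvent parameters, satisfies*
$$R\ge\Big(\frac\kappa4-\frac1\kappa\Big)\frac D{\varepsilon_1},\qquad S\ge\Big(\frac\kappa4-\frac1\kappa\Big)\frac{MD}{\varepsilon_2}. \tag{3.6}$$
*Conversely, there is a successful method for which, as $\kappa\to\infty$, both*
$$R=\big(1+O(\kappa^{-2/3})\big)\frac{MD^2}{4\delta\varepsilon_1}\quad\text{and}\quad S=\big(1+O(\kappa^{-2/3})\big)\frac{M^2D^2}{4\delta\varepsilon_2}$$
*hold, with absolute implied constants.*

*Proof.* The converse is Lemma 3.1 with $\theta=\kappa^{-2/3}$.

For (3.6), use normalized units, and suppose that a successful method has $R<\frac1{4\delta}-\delta$. We can then choose $\alpha>2\delta$ and $t_*>0$ such that
$$\alpha^2(\delta+R+2t_*)\le\delta,\qquad \sqrt{\delta(\delta+t_*)}<\alpha-\delta. \tag{3.7}$$
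Fix a unit vector $e_0$ and put $t_0=\delta$. We use the problems
$$A=I,\quad F_1=F_2=0,\quad A_1=G,\quad A_2=0,$$
$$C_1=\{x:\|x\|\le1\},\qquad C_2=\{y\in C_1:\langle y,e_0\rangle=\alpha\}.$$
Only $G$ remains to be chosen, so only the calls to the first resolvent need attention.

*Answering a call.* Suppose that the $k$th such call asks for $T_{r_k}^{F_1}v_k$. Choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and $v_1,\dots,v_k$. All later $e_j$ will also be orthogonal to $v_k$. For $0<t\le r_k$, let
$$z(t)=\frac t{r_k}(I+tG)^{-1}v_k,$$
where $G$ is formed with $t_k=t$. By Lemma 3.3(3), $z(t)$ is independent of all later choices, is continuous in $t$, and tends to $0$ as $t\downarrow0$.

If $\|z(r_k)\|\le1$, set $t_k=r_k$. Otherwise choose $t_k\in(0,r_k)$ with $\|z(t_k)\|=1$. Return $z=z(t_k)$. In either case,
$$v_k-z-r_kGz=\Big(\frac{r_k}{t_k}-1\Big)z\in\mathcal N_{C_1}z.$$
So the answer equals $T_{r_k}^{F_1}v_k$ for every later completion of $G$.

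*Completing the problem.* Suppose that $k\ge0$ such calls have been answered and that $r_1+\dots+r_k\le R$. Extend the orthonormal family by one or two vectors, so that the last index $L$ is even. Choose the new vectors orthogonal to $v_1,\dots,v_k$, and give them the length $t_j=t_*$. The point $p=\alpha\delta^{-1/2}q$ satisfies $Gp=0$ and $\langle p,e_0\rangle=\alpha$. By (3.7),
$$\|p\|^2=\frac{\alpha^2}\delta\sum_{j=0}^Lt_j\le1.$$
Hence the completed problem belongs to $\mathcal P(1,1)$ and agrees with all answers given so far.

The method's next call is therefore one that it makes on an admissible problem, so the parameter sum remains at most $R$. By induction, a completion exists at every stage. Since the number of calls is uniformly bounded, the method stops, with an output $(x,y)$.

*The output fails.* Complete the problem as above, choosing also $e_L\perp x$. Success means that $x\in C_1$, $y\in C_2$, $\|x-y\|\le\delta$ and $\operatorname{dist}(0,B_1x)\le1$. Every element of $B_1x$ has the form $Gx+\mu x$, and $Gx\perp x$. Thus $\|Gx\|\le1$. Lemma 3.3(2) and (3.7) now give
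$$\|x-y\|\ge\alpha-\langle x,e_0\rangle\ge\alpha-\sqrt{\delta(\delta+t_*)}>\delta,$$
a contradiction.

Since $A=I$, exchanging the two equilibrium problems proves the bound for $S$. □

**Theorem 3.5.** *Let $r,s>0$ and $\kappa=MD/\delta\ge8$. Every successful method whose parameters are at most $r$ in the first resolvent and at most $s$ in the second satisfies*
$$N_0\ge\frac\kappa4,\qquad N_1\ge\frac\kappa{10}\Big(1+\frac D{r\varepsilon_1}\Big),\qquad N_2\ge\frac\kappa{10}\Big(1+\frac{MD}{s\varepsilon_2}\Big). \tag{3.8}$$
*Conversely, one successful method, using only the parameters $r$ and $s$, attains all three bounds up to an absolute constant.*

*Proof.* For the converse, apply Lemma 3.2 with
$$n=\lceil62\kappa\rceil,\qquad m_1=\lceil42D/(r\varepsilon_1)\rceil,\qquad m_2=\lceil42MD/(s\varepsilon_2)\rceil.$$

For the lower bounds, we first show that every successful method has
$$N:=\min\{N_0,N_1,N_2\}\ge\frac\kappa2-2. \tag{3.9}$$
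This step adapts the standard chain argument [13, 16] to three kinds of calls.

Use normalized units and put $L=2N+4$. For orthonormal vectors $e_1,\dots,e_L,f_1,\dots,f_L$, write $x_j=\langle x,e_j\rangle$ and $y_j=\langle y,f_j\rangle$. Take $F_i=0$, $A_i=0$, $Ax=\sum_jx_jf_j$, and
$$\begin{aligned}C_1&=\{x:\|x\|\le1,\ x_1=L^{-1/2},\ x_2=x_3,\ \dots,\ x_{L-2}=x_{L-1}\},\\ C_2&=\{y:\|y\|\le1,\ y_1=y_2,\ \dots,\ y_{L-1}=y_L\}.\end{aligned}$$
The unit vector $L^{-1/2}\sum_je_j$ is a solution. For every parameter, the resolvents are the projections $P_{C_i}$. These first impose the equalities, by fixing $x_1$ and averaging paired coordinates. They then shrink the result, if necessary, towards $L^{-1/2}e_1$ or $0$, respectively.

Arrange the vectors in the path
$$e_1,\ f_1,\ f_2,\ e_2,\ e_3,\ f_3,\ \dots,\ f_L,\ e_L .$$
Give a link type $0$ if it joins an $e$ to an $f$, type $1$ if it joins two $e$'s, and type $2$ if it joins two $f$'s. A call has type $i$ if it is counted by $N_i$. There are at least $L/2-1>N$ links of each type.

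Initially fix only $e_1$. Whenever a call has the type of the link leaving the last fixed vector, fix the next vector, orthogonal to all fixed vectors and all query points up to and including the current one. No link of the call's type then joins a fixed vector to an unfixed one. The query is orthogonal to all vectors fixed later, so its answer is already determined.

At each stage the answers agree with an admissible problem. Hence some type is called at most $N$ times, and $e_L$ is still unfixed when the method outputs $(x,y)$. Fix the remaining vectors orthogonal to the queries and to the output. Then $x_L=0$. If $(x,y)\in C_1\times C_2$, telescoping along the path gives
$$L^{-1/2}=x_1-x_L\le\sum_{j=1}^L|x_j-y_j|\le\sqrt L\,\|Ax-y\|.$$
Success therefore requires $L\ge\kappa$, which is (3.9).

For $\kappa\ge8$, (3.9) gives $N_0,N_1,N_2\ge\kappa/4$. Since $R\le rN_1$ and $S\le sN_2$, Theorem 3.4 gives
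$$N_1\ge\frac\kappa5\cdot\frac D{r\varepsilon_1},\qquad N_2\ge\frac\kappa5\cdot\frac{MD}{s\varepsilon_2}.$$
Averaging the two bounds for each of $N_1$ and $N_2$ yields (3.8). □

The stopping rule in [15] amounts to $x=T_r^{F_1}x$ and $Ax=T_s^{F_2}Ax$. For its approximate form, the three costs separate as follows.

**Corollary 3.6.** *Let $r,s>0$ and $0<\eta\le D/16$. Consider methods with parameters at most $r$ and $s$ that find, for every problem in $\mathcal P(M,D)$, a point $x$ with*
$$\|x-T_r^{F_1}x\|\le\eta,\qquad \|Ax-T_s^{F_2}Ax\|\le M\eta. \tag{3.10}$$
*The optimal orders of $N_0,N_1,N_2$ are $D/\eta$, $(D/\eta)^2$, $(D/\eta)^2$, and they are attained simultaneously.*

*Proof.* If (3.10) holds, one more call of each type produces the pair $(T_r^{F_1}x,T_s^{F_2}Ax)$, which is a $(2M\eta,\eta/r,M\eta/s)$-solution. Conversely, $\|z-T_t^{F_i}z\|\le t\operatorname{dist}(0,B_iz)$, and $I-T_s^{F_2}$ is nonexpansive. So the first component of any $(M\eta/2,\eta/r,M\eta/(2s))$-solution satisfies (3.10). Apply Theorem 3.5 in both directions. □

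**Remark 3.7.** No choice of the parameters in (1.2) gives the optimal order of $N_0$. Fix $n\ge1$ and put $\sigma=M/(2\sqrt n)$. On a line in $\ell_2$, take
$$F_i=0,\quad A_i=0,\quad Ax=\sigma x,\quad C_1=[-D,D],\quad C_2=\{\sigma D\},\quad x_0=0.$$
Since $\gamma\sigma^2<1/(2n)$, we have $0\le x_{k+1}\le w_k\le x_k+D/(2n)$. All points $x_k,w_k$ produced in the first $n$ iterations are therefore at most $D/2$, and their images under $A$ are at distance at least $MD/(4\sqrt n)$ from $C_2$. Thus (1.2) needs at least $\kappa^2/16$ iterations to guarantee coupling error $\delta$, whereas Algorithm C uses $O(\kappa)$ products with the same resolvents.

Our lower bounds concern deterministic methods and guarantees independent of the dimension. We make no claim about randomized methods, and the constants in Theorem 3.5 are not optimized.
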